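# Minimax linear optimality criteria for subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear optimality criteria give subsampling schemes in closed form, and invariant ones have reached 92–99% D-efficiency in experiments. We study how much can be guaranteed. We consider sampling with replacement and judge a scheme by the usual approximate covariance matrix. We admit every linear criterion computed from the Hessian and from one evaluation of that matrix, at a reference scheme chosen independently of the data.

With $p\ge2$ parameters and $N\ge4p$ observations, every deterministic criterion in this class has D-efficiency at most $2pN^{-(p-1)/(2p)}$ on some dataset. A reference scheme of squared Gaussian variables gives an invariant criterion whose D-efficiency is at least $e^{-1/2}=0.606\ldots$, in geometric mean, on every dataset. Its volume efficiency, which measures the ellipsoid defined by the criterion, is at least $1/e$ in the same sense. No criterion in the class improves on $1/e$ uniformly in $N$ and $p$.

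For D-efficiency, no criterion in the class guarantees more than $\frac12\sqrt\pi\,e^{-\gamma/2}=0.664\ldots$, where $\gamma$ is Euler's constant. This value is exact for stratified data. For general data, the gap between 0.606 and 0.664 remains open.

## 1 Introduction

Let $\theta_0\in\mathbb R^p$ minimise an empirical risk $\sum_{i=1}^N\ell_i(\theta)$, with gradients $\psi_i=\nabla\ell_i(\theta_0)$ and positive definite Hessian $H$ at the minimum. Suppose that only a subsample of expected size $n$ can be analysed. Element $i$ is drawn $\mu_i$ times on average, by multinomial sampling or Poisson sampling with replacement, and each draw receives weight $1/\mu_i$. The resulting estimator has approximate covariance matrix

$$\Gamma(\mu)=H^{-1}V(\mu)H^{-1},\qquad V(\mu)=\sum_i\mu_i^{-1}\psi_i\psi_i^{\mathsf T}.\tag{1}$$

A linear criterion $\operatorname{tr}(\Gamma(\mu)LL^{\mathsf T})$ can be minimised explicitly. The D-criterion $\det\Gamma(\mu)$ is invariant under re-parameterisation, but is minimised by an iteration that evaluates (1) repeatedly.

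Imberg, Axelson-Fisk and Jonasson (2023) proposed criteria that are both linear and invariant. Their $d_{\rm ER}$-criterion has $LL^{\mathsf T}=H$. Their $d_{\rm S}$-criterion has $LL^{\mathsf T}\propto\Gamma(\nu)^{-1}$, where $\nu$ is the uniform scheme. They reported D-efficiencies of 92–99% at a small fraction of the cost of iterating. We ask what these criteria, or any others built from the same information, can guarantee.

The closest earlier results come from numerical linear algebra. The D-optimal scheme is proportional to the $\ell_1$ weights of Lewis (1978), and for this criterion the iteration of Imberg et al. is that of Cohen and Peng (2015). Cohen and Peng obtain all weights within a constant factor in $O(\log\log N)$ steps. Recent advances concern coordinatewise accuracy for exponents above two, with step counts that also grow with $N$ (Gribling et al., 2026; Padmanabhan, 2026).

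Removing the dependence on $N$ by heavy-tailed random weights is an established idea. Stable weights are used to estimate norms (Indyk, 2006; Li, 2008), and reciprocal exponential weights give $\ell_1$ embeddings with distortion polynomial in $p$ (Woodruff and Zhang, 2013). Sun and Vondrák (2026) use signed $\frac12$-stable variables to lose only a constant per dimension in determinant maximisation. They bound an expected log-determinant from below, whereas we need a bound from above. We know of no earlier D-efficiency guarantee for a closed-form criterion that is free of both $N$ and $p$, nor of a limit covering all choices of weights.

We prove the following for criteria based on one evaluation of (1) at a data-independent scheme.

i) Every deterministic criterion has worst-case D-efficiency tending to zero as $N\to\infty$, for each $p\ge2$. The $d_{\rm S}$-criterion has the best possible exponent.

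ii) Replacing the uniform scheme in the $d_{\rm S}$-criterion by squared Gaussians gives guarantees that depend on neither $N$ nor $p$.

iii) This criterion attains the minimax volume efficiency over all $N$ and $p$, which is exactly $1/e$. On stratified data it also attains the minimax D-efficiency.

iv) Started from this criterion, the iteration has expected loss at most $18\cdot4^{-k}$ in log D-efficiency after $k$ evaluations. No start in the class improves the order $4^{-k}$ uniformly in $N$ and $p$.

Section 2 fixes the notation. Sections 3 and 4 treat deterministic and randomised criteria, and Section 5 gives the limits that apply to all of them. An example follows in Section 6. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Datasets and linear criteria

A *dataset* $\Psi$ is a list of gradients $\psi_1,\dots,\psi_N$ that span $\mathbb R^p$ and sum to zero. Every such list occurs in the estimation of a finite population mean, with $H=I$ and $\theta_0=0$: take $\ell_i(\theta)=\|y_i-\theta\|^2/(2N)$ and $y_i=-N\psi_i$. Our worst-case datasets are realised in this way.

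Elements with $\psi_i=0$ are omitted from sums and may receive $\mu_i=0$. As in Sections 3–4 of Imberg et al. (2023), the gradients are treated as known. Minima over $\mu$ are subject to $\sum_i\mu_i=n$.

A linear criterion can be written as $\operatorname{tr}(BV(\mu))$ with $B=H^{-1}LL^{\mathsf T}H^{-1}$. We take $B$ to be positive definite and put

$$\|x\|_B=\sqrt{x^{\mathsf T}Bx},\qquad F(B)=\sum_i\|\psi_i\|_B.$$

By the Cauchy–Schwarz inequality, the criterion has minimum $F(B)^2/n$, attained by the scheme $\mu_i(B)=n\|\psi_i\|_B/F(B)$.

### 2.2 Efficiency

A linear criterion is the approximate expected value of the distance $\|L^{\mathsf T}(\theta-\theta_0)\|^2$ at the estimator. The parameters within this expected distance form an ellipsoid. Its volume, raised to the power $2/p$, is proportional to $\operatorname{tr}(BV(\mu))/\det(B)^{1/p}$. The minimum of this quantity over $B$ is $p\det V(\mu)^{1/p}$. We can therefore compare both a scheme and a criterion with the D-optimal ones.

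**Definition 1 (D-efficiency and volume efficiency).**

$$\text{D-eff}(\mu)=\frac{\min_{\mu'}\det V(\mu')^{1/p}}{\det V(\mu)^{1/p}},\qquad \text{vol-eff}(B)=\frac{\min_\mu p\det V(\mu)^{1/p}}{\min_\mu\operatorname{tr}(BV(\mu))/\det(B)^{1/p}}.$$

Both lie in $(0,1]$, and the inverse of each is the factor by which $n$ must grow to make up the loss. Both efficiencies, and the scheme $\mu(B)$, are unchanged by a change of coordinates $\psi_i\mapsto A\psi_i$, $B\mapsto A^{-\mathsf T}BA^{-1}$.

Lewis's theorem gives positive numbers $w_i$ with $w_i^2=\psi_i^{\mathsf T}V(w)^{-1}\psi_i$ for all non-zero $\psi_i$ (see Cohen and Peng, 2015, Corollary 3.4). After the change of coordinates $A=V(w)^{-1/2}$, we have

$$\psi_i=w_iu_i,\qquad \|u_i\|=1,\qquad \sum_iw_iu_iu_i^{\mathsf T}=I.\tag{2}$$

In particular, $\sum_iw_i=p$ and $w_i\le1$. We call (2) the *Lewis position*.

**Lemma 1 (Efficiency in Lewis position).** *Under (2), we have $\min_\mu\det V(\mu)^{1/p}=p/n$ and*

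$$\operatorname{tr}B^{1/2}\le F(B)\le\sqrt{p\operatorname{tr}B},\qquad \text{vol-eff}(B)=\frac{p^2\det(B)^{1/p}}{F(B)^2}.$$

*In arbitrary coordinates, $-\log\text{vol-eff}(B)=J(B)-\min J$, where $J(B)=2\log(F(B)/p)-p^{-1}\log\det B$.*

### 2.3 The fixed-point iteration

For the D-criterion, Algorithm 2 of Imberg et al. (2023) replaces $\mu$ by $\mu(V(\mu)^{-1})$. Starting from a linear criterion $B$, write

$$\mu^{(1)}=\mu(B),\qquad \mu^{(k+1)}=\mu\big(V(\mu^{(k)})^{-1}\big).$$

Equivalently, $\mu^{(k)}=\mu(W_{k-1}^{-1})$, where

$$W_0=B^{-1},\qquad W_k=T(W_{k-1}),\qquad T(W)=\sum_i\frac{\psi_i\psi_i^{\mathsf T}}{\|\psi_i\|_{W^{-1}}}.$$

Throughout, $s=2^{1-k}$.

**Lemma 2 (Relation between the efficiencies).** *For every $B$ and $\mu$,*

$$\text{D-eff}(\mu(B))\ge\text{vol-eff}(B)^{1/2},\qquad \text{vol-eff}(V(\mu)^{-1})\ge\text{D-eff}(\mu).$$

Each iteration therefore raises the D-efficiency to at least its square root. The next lemma will give a faster rate.

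**Lemma 3 (Trace inequalities).** *Under (2), $\operatorname{tr}T(W)^r\le\operatorname{tr}W^{r/2}$ for every positive definite $W$, whenever $r>0$ or $r\le-2$.*

## 3 Criteria based on one covariance evaluation

**Definition 2 (One-evaluation rule).** Given $N$ and $p$, a *rule* draws a seed $\omega$ independently of the data and forms a reference scheme $\nu=\nu(\omega)\in(0,\infty)^N$. It then returns a positive definite matrix $B$, which may be any measurable function of $\omega$, $\theta_0$, $H$ and $V(\nu)$. The rule is *deterministic* if $\omega$ is constant.

The class contains:

- A-optimality, with $B=H^{-2}$;
- the gradient-norm criterion of Wang et al. (2018), with $B=I$;
- $d_{\rm ER}$-optimality, with $B=H^{-1}$;
- $d_{\rm S}$-optimality, with $B=V(\mathbf 1)^{-1}$.

A rule need not be invariant, and the $\nu_i$ need not be independent. The scheme $\mu^{(k)}$ costs $k$ covariance evaluations in total.

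Call a dataset *stratified* if each $\psi_i$ is a multiple of a coordinate vector, as when the means of $p$ disjoint domains are estimated. For $y\in(0,\infty)^p$, let $\rho(y)$ be the geometric mean of its entries divided by their arithmetic mean. Powers and products of vectors are taken entrywise.

**Lemma 4 (Stratified data).** *For a stratified dataset, put $m_j=\sum_i|\psi_{ij}|$ and $y_j=m_j\sqrt{B_{jj}}$. Then $\text{D-eff}(\mu^{(k)})=\rho(y^s)$.*

**Proposition 1 (Deterministic rules).** *Let $p\ge2$, $N\ge4p$ and $k\ge1$.*

*a) For the $d_{\rm S}$-criterion, $\text{D-eff}(\mu^{(k)})\ge N^{-(1-1/p)2^{-k}}$ on every dataset.*

*b) For every deterministic rule, $\text{D-eff}(\mu^{(k)})\le2pN^{-(1-1/p)2^{-k}}$ on some stratified dataset.*

Part a) combines Lemma 2 with the argument of Cohen and Peng (2015, Lemmas 3.2 and 3.5). By part b), for fixed $p$, every deterministic rule needs $\log_2\log N-O(1)$ iterations to guarantee a fixed positive efficiency.

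## 4 A randomised invariant criterion

**Definition 3 (Lévy rule).** Draw independent standard normal variables $Z_1,\dots,Z_N$, put $\nu_i=\pi Z_i^2/2$, and return $B=V(\nu)^{-1}$.

This is the Mahalanobis criterion $LL^{\mathsf T}=\Gamma(\nu)^{-1}$. For each draw of $\nu$, the scheme $\mu(B)$ is invariant under re-parameterisation. Apart from generating the $Z_i$, it costs the same as the $d_{\rm S}$-scheme. The weights $1/\nu_i$ have the Lévy, or positive $\frac12$-stable, distribution. The factor $\pi/2$ has no effect on the scheme and serves to simplify the following identity.

**Lemma 5 (An identity for Lévy weights).** *Let $W=V(\nu)$, with $\nu$ as in Definition 3. For every dataset and every $z\ge0$,*

$$\mathrm E\,F\big((W+zI)^{-1}\big)=\mathrm E\operatorname{tr}\big(W(W+zI)^{-1}\big).$$

*In particular, $\mathrm E\,F(W^{-1})=p$.*

For a positive random variable $Y$, write $\kappa(Y)=\exp(\mathrm E\log Y)/\mathrm EY$. With $Z$ standard normal and $s=2^{1-k}$, put

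$$\kappa_k=\kappa(|Z|^s).$$

Then $\kappa_1=\frac12\sqrt\pi\,e^{-\gamma/2}$. Since $\operatorname{Var}\log|Z|=\pi^2/8$, we have $-\log\kappa_k\sim(\pi^2/4)\,4^{-k}$ as $k\to\infty$.

**Proposition 2 (Guarantees for the Lévy rule).** *For all $N$, $p$ and $k\ge1$, and every dataset:*

*a) $\mathrm E\log\text{vol-eff}(B)\ge-1$.*

*b) $\mathrm E\log\text{D-eff}(\mu^{(k)})\ge-\min\{2^{-k},\,18\cdot4^{-k}\}$.*

*c) If the dataset is stratified, then $\mathrm E\log\text{D-eff}(\mu^{(k)})\ge\log\kappa_k$.*

The expectations are over the reference scheme. By Jensen's inequality, the same lower bounds hold for the logarithms of the expected efficiencies. In the proof, Lemma 5 yields the quadratic equation of the Marchenko–Pastur law as an inequality, valid for every dataset in every dimension.

## 5 Limits for all rules

### 5.1 Volume efficiency

**Proposition 3 (The constant $1/e$ is optimal).** *For every $\varepsilon>0$ there are $p$ and $N_0$ such that, for all $N\ge N_0$, every one-evaluation rule satisfies*

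$$\mathrm E\log\text{vol-eff}(B)\le-1+\varepsilon$$

*on some dataset.*

Together with Proposition 2a), this gives

$$\inf_{N>p\ge1}\ \sup_{\text{rules}}\ \inf_{\text{datasets}}\ \exp\big(\mathrm E\log\text{vol-eff}(B)\big)=\frac1e.$$

The proof uses datasets made of nearly spherical blocks. A rule that does well on blocks of each fixed dimension must misjudge the relative scale of small and large blocks. A telescoping sum makes this trade-off precise. The extension to arbitrary rules is a Hunt–Stein argument with the triangular group, as in James and Stein (1961).

### 5.2 D-efficiency

**Lemma 6 (Exponential multipliers).** *Let $\xi=(\xi_1,\dots,\xi_p)$ have independent standard exponential entries. For all $y\in(0,\infty)^p$ and $t>0$,*

$$\kappa(\xi_1^t)\,\rho(y)\le\mathrm E\rho(y\xi^t)\le\mathrm E\rho(\xi^t).$$

*The last expression tends to $\kappa(\xi_1^t)$ as $p\to\infty$.*

**Proposition 4 (No rule guarantees more than $\kappa_k$).** *Fix $k\ge1$ and $\varepsilon>0$. If $p\ge p_0(k,\varepsilon)$ and $N\ge N_0(p,k,\varepsilon)$, then every one-evaluation rule satisfies*

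$$\mathrm E\,\text{D-eff}(\mu^{(k)})\le\kappa_k+\varepsilon$$

*on some stratified dataset.*

The proof spreads the stratum sizes over many orders of magnitude. The arbitrary distribution of the weights is then removed by an identity between exponential and compound Poisson variables, of the kind used in sketching by Pettie and Wang (2024).

By Propositions 2 and 4, the best D-efficiency guarantee valid for all $N$ and $p$ equals $\kappa_k$ on stratified data. On general data it lies between $\exp(-\min\{2^{-k},18\cdot4^{-k}\})$ and $\kappa_k$. For a rule followed by the fixed-point iteration, $\frac12\log_2(1/\varepsilon)+O(1)$ evaluations are thus necessary and sufficient to guarantee expected D-efficiency $1-\varepsilon$.

## 6 Example

Consider least squares estimation of ten domain means. One domain has $10^6$ elements and the other nine have $100$ each. The residuals are $\pm1$, in equal numbers within each domain.

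The $d_{\rm ER}$- and $d_{\rm S}$-criteria coincide here, and Lemma 4 applies with $y=(1000,10,\dots,10)$. Their D-efficiency is 14.5%, while that of the Lévy rule is at least 66.4% in geometric mean.

**Table 1.** D-efficiency after $k$ covariance evaluations, truncated to three decimals. The value $\kappa_k$ is both the limit for all rules and the guarantee of the Lévy rule on stratified data.

| $k$ | $d_{\rm S}$ in the example | Lévy guarantee, any dataset | $\kappa_k$ |
|---|---|---|---|
| 1 | 0.145 | 0.606 | 0.664 |
| 2 | 0.662 | 0.778 | 0.885 |
| 3 | 0.922 | 0.882 | 0.966 |
| 4 | 0.982 | 0.939 | 0.991 |

The Lévy rule is not better on every dataset. With equal domain sizes the $d_{\rm S}$-scheme is D-optimal, while the distribution of the Lévy rule's efficiency is unchanged.

## 7 Discussion

A linear, invariant criterion can guarantee a constant D-efficiency from one covariance evaluation, but only if it is randomised. Efficiencies of 92–99% cannot be guaranteed by any one-evaluation rule, even after a further fixed-point step.

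We have not determined the minimax D-efficiency on general data. We conjecture that it is $\kappa_1$. Our results concern the approximate covariance (1), and do not cover sampling without replacement or anticipated covariance matrices. The limits in Section 5 use large dimensions and datasets with many zero gradients. For $k\ge2$, Proposition 4 applies to the iteration of Section 2.3, and other uses of several evaluations may do better.

## References

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 57:103–128.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of the 47th ACM Symposium on Theory of Computing*. Numbering as in arXiv:1412.0588.

Gribling, S., Sidford, A., and Zhang, C. (2026). Computing Lewis weights to high precision using local relative smoothness. arXiv:2606.29186.

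Imberg, H., Axelson-Fisk, M., and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.

Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53:307–323.

James, W. and Stein, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, 1:361–379.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212.

Li, P. (2008). Compressed counting. arXiv:0802.2305.

Padmanabhan, S. (2026). Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338.

Pettie, S. and Wang, D. (2024). A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Sun, Y. and Vondrák, J. (2026). Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.

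Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113:829–844.

Woodruff, D. P. and Zhang, Q. (2013). Subspace embeddings and $\ell_p$-regression using exponential random variables. arXiv:1305.5580.

## A Proofs

We write $\operatorname{avg}$ for an average over $j=1,\dots,p$, and $a_i=1/\nu_i$. We use the Gaussian integral

$$\mathrm E\exp\big(-t^2/(2Z^2)\big)=e^{-t},\qquad t\ge0.\tag{3}$$

### A.1 Proof of Lemma 1

We have $F(B)=\sum_iw_i\|u_i\|_B$. Its lower bound follows from $\|u_i\|_B\ge u_i^{\mathsf T}B^{1/2}u_i$, and its upper bound from the Cauchy–Schwarz inequality.

For any $\mu$, taking $B=V(\mu)^{-1}$ gives

$$np=n\operatorname{tr}(BV(\mu))\ge F(B)^2\ge(\operatorname{tr}B^{1/2})^2\ge p^2\det V(\mu)^{-1/p}.$$

Hence $\det V(\mu)^{1/p}\ge p/n$, with equality at $\mu=nw/p$. The formula for vol-eff follows. It says that $-\log\text{vol-eff}=J$ in Lewis position, where $\min J=J(I)=0$. A change of coordinates alters $J$ only by an additive constant. ∎

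### A.2 Proof of Lemma 2

Assume (2) and put $T=T(B^{-1})$. Then $V(\mu(B))=F(B)T/n$, and

$$p\det(B^{1/2}T)^{1/p}\le\operatorname{tr}(B^{1/2}T)=\sum_iw_i\frac{u_i^{\mathsf T}B^{1/2}u_i}{\|u_i\|_B}\le p.$$

By Lemma 1,

$$\text{D-eff}(\mu(B))=\frac{p}{F(B)\det(T)^{1/p}}\ge\frac{p\det(B)^{1/(2p)}}{F(B)}=\text{vol-eff}(B)^{1/2}.$$

For the second claim, take $B=V(\mu)^{-1}$ in Definition 1. The minimum in the denominator is at most its value at $\mu$, which is $p\det V(\mu)^{1/p}$. ∎

### A.3 Proof of Lemma 3

Put $b_i=u_i^{\mathsf T}W^{-1}u_i$, so that $T=T(W)=\sum_iw_ib_i^{-1/2}u_iu_i^{\mathsf T}$. For $r>0$ or $r\le-2$, the function $b\mapsto b^{-r/2}$ is convex. Jensen's inequality in an eigenbasis of $W$ gives

$$\sum_iw_ib_i^{-r/2}\le\sum_iw_iu_i^{\mathsf T}W^{r/2}u_i=\operatorname{tr}W^{r/2}.\tag{4}$$

Suppose first that $r\ge1$ or $r\le-2$. An eigenvalue of $T$ with unit eigenvector $v$ is a convex combination of the $b_i^{-1/2}$, with coefficients $w_i(u_i^{\mathsf T}v)^2$. Applying convexity of $x^r$ and summing over an eigenbasis gives $\operatorname{tr}T^r\le\sum_iw_ib_i^{-r/2}$. Now use (4).

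For $0<r<1$, choose an orthonormal basis in which $W=\operatorname{diag}(x_j)$. Concavity of $x^r$ and the weighted arithmetic–geometric mean inequality give

$$\operatorname{tr}T^r\le\sum_jT_{jj}^r\le r\sum_jT_{jj}x_j^{-(1-r)/2}+(1-r)\sum_jx_j^{r/2}.$$

The first sum on the right equals $\sum_iw_ib_i^{-1/2}u_i^{\mathsf T}W^{-(1-r)/2}u_i$. By concavity of $b^{(1-r)/2}$, it is at most $\sum_iw_ib_i^{-r/2}$. Again (4) completes the proof. ∎

### A.4 Proof of Lemma 4

Consider schemes with $\mu_i=t_j|\psi_{ij}|/m_j$ for elements $i$ of stratum $j$. They have $V(\mu)=\operatorname{diag}(m_j^2/t_j)$. The Lewis weights have this form with all $t_j=1$, so $\text{D-eff}(\mu)=\rho(t)$.

The scheme $\mu(B)$ has this form with $t\propto y$. One iteration replaces $t$ by a multiple of $t^{1/2}$. ∎

### A.5 Proof of Lemma 5

By (3), $\mathrm Ee^{-ta_i}=e^{-2\sqrt{t/\pi}}$. Differentiating gives $\mathrm E[a_ie^{-ta_i}]=(\pi t)^{-1/2}\mathrm Ee^{-ta_i}$. Multiply by $e^{-tr}$, where $r\ge0$, and integrate over $t>0$ to obtain

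$$\mathrm E\frac{a_i}{a_i+r}=\mathrm E(a_i+r)^{-1/2}.\tag{5}$$

Let $Q=(W+zI)^{-1}$. For $\psi_i\ne0$,

$$\|\psi_i\|_Q^{-2}=\min\{x^{\mathsf T}(W+zI)x:\ \psi_i^{\mathsf T}x=1\}=a_i+r_i,\tag{6}$$

where $r_i\ge0$ depends only on the other weights. Conditioning on those weights and applying (5) gives $\mathrm E\|\psi_i\|_Q=\mathrm E[a_i\psi_i^{\mathsf T}Q\psi_i]$. Sum over $i$. ∎

### A.6 Proof of Lemma 6

Two applications of Jensen's inequality give

$$\log\mathrm E\rho(y\xi^t)\ge\mathrm E\log\rho(y\xi^t)\ge\operatorname{avg}\log y_j+\mathrm E\log\xi_1^t-\log\big(\mathrm E\xi_1^t\cdot\operatorname{avg}y_j\big).$$

This is the first inequality.

The function $x\mapsto\rho(e^x)$ is log-concave, as is the density of $t\log\xi$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f(x)=\mathrm E\rho(e^x\xi^t)$ is log-concave. It is also unchanged by permuting the coordinates or adding the same constant to all of them. Averaging $x$ over permutations gives $f(x)\le f(0)$, which is the second inequality.

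The limit follows from the law of large numbers and $\rho\le1$. ∎

### A.7 Proof of Proposition 1

**Proof of a).** Assume (2). Then $W_0=\sum_iw_i^2u_iu_i^{\mathsf T}\preceq I$. For a unit vector $x$,

$$N\,x^{\mathsf T}W_0x\ge\Big(\sum_iw_i|u_i^{\mathsf T}x|\Big)^2\ge1.$$

The map $T$ preserves the Loewner order and satisfies $T(cI)=\sqrt c\,I$. Hence $N^{-s}I\preceq W_{k-1}\preceq I$.

By Lemma 1, $\text{vol-eff}(W_{k-1}^{-1})$ is at least the geometric mean of the eigenvalues of $W_{k-1}^{-1}$ divided by the largest of them. This ratio is at least $N^{-s(1-1/p)}$. Apply Lemma 2.

**Proof of b).** Order the elements so that $a_1\ge\dots\ge a_N$, and put $a_*=a_{2p-2}$. Let $B$ be the output of the rule when $\theta_0=0$ and $H=V(\nu)=I$. Label the coordinates so that $B_{pp}$ is its largest diagonal entry.

For $j<p$, let stratum $j$ consist of elements $2j-1$ and $2j$. Let stratum $p$ consist of an even number $K\ge N/2$ of the remaining elements. Any others have zero gradient. In stratum $j$, use the gradients $\pm c_je_j$ equally often, with $c_j$ chosen so that $V(\nu)=I$.

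Then $m_j\le\sqrt{2/a_*}$ for $j<p$, and $m_p\ge\sqrt{K/a_*}$. In Lemma 4 we therefore have $y_j/y_p\le(4/N)^{1/2}$ for $j<p$, and

$$\rho(y^s)\le p(4/N)^{(1-1/p)s/2}\le2pN^{-(1-1/p)2^{-k}}.\qquad∎$$

### A.8 Proof of Proposition 2

For a) and b), invariance allows us to assume (2). Write $W=V(\nu)$.

**Proof of a).** Let $\Lambda$ be a uniformly chosen eigenvalue of $W$. The matrix $W$ lies between $\min_ia_i$ and $\max_ia_i$ times a fixed positive definite matrix, so $\log\Lambda$ and $\Lambda^{-1}$ are integrable.

For $z>0$, put $h(z)=\mathrm E[\Lambda/(\Lambda+z)]$. By Lemmas 5 and 1 and Jensen's inequality,

$$h(z)=p^{-1}\mathrm EF\big((W+zI)^{-1}\big)\le\sqrt{\mathrm E(\Lambda+z)^{-1}}=\sqrt{\frac{1-h(z)}z}.$$

Thus $z\le(1-h(z))/h(z)^2$.

Let $U$ be uniform on $(0,1)$ and independent of $\Lambda$. Since $(1-u)/u^2$ is strictly decreasing,

$$\mathrm P\Big(\Lambda\frac{1-U}U>z\Big)=h(z)\le\mathrm P\Big(\frac{1-U}{U^2}>z\Big).\tag{7}$$

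Taking expected logarithms in this stochastic ordering gives $\mathrm E\log\Lambda\le-\mathrm E\log U=1$. Also $\mathrm E\log(F(W^{-1})/p)\le0$, by Lemma 5. Hence

$$\mathrm E\log\text{vol-eff}(W^{-1})=-\mathrm E\log\Lambda-2\,\mathrm E\log\big(F(W^{-1})/p\big)\ge-1.$$

**Proof of b).** The bound $2^{-k}$ follows from a) and Lemma 2. For the other bound we need two moments of $\Lambda$. From (7), with $\mathrm B$ the beta function,

$$\mathrm E\Lambda^{1/4}\le\frac{\mathrm B(1/2,5/4)}{\mathrm B(3/4,5/4)}<1.6.$$

Next, choose $i$ with probability $w_i/p$, independently of $W$, and put $Y=\|u_i\|_{W^{-1}}$. Then $\mathrm EY=1$ and $\mathrm EY^2=\mathrm E\Lambda^{-1}<\infty$. Since $u_i^{\mathsf T}x=1$ implies $\|x\|\ge1$, the variational formula in (6) gives $\|u_i\|_{(W+zI)^{-1}}^{-2}\ge Y^{-2}+z$. By Lemma 5,

$$\mathrm E\big[Y-Y(1+zY^2)^{-1/2}\big]\le1-h(z)\le z\,\mathrm EY^2.$$

Divide by $z$ and let $z\downarrow0$. Fatou's lemma gives $\mathrm EY^3\le2\,\mathrm EY^2$. As $(\mathrm EY^2)^2\le\mathrm EY\,\mathrm EY^3$, we obtain $\mathrm E\Lambda^{-1}\le2$.

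Write the eigenvalues of $W_{k-1}$ as $e^{sx_j}$. Applying Lemma 3 $k-1$ times gives

$$\mathrm E\operatorname{avg}e^{-x_j}\le2,\qquad \mathrm E\operatorname{avg}e^{x_j/4}\le1.6.$$

By Lemmas 1 and 2,

$$-2\log\text{D-eff}(\mu^{(k)})\le\log\operatorname{avg}e^{-sx_j}+s\operatorname{avg}x_j\le\operatorname{avg}\big(e^{-sx_j}-1+sx_j\big).$$

For $x\le0$, the power series shows that $e^{-sx}-1+sx\le s^2e^{-x}$. For $x>0$, the same expression is at most $s^2x^2/2\le32e^{-2}s^2e^{x/4}$. Therefore

$$-\mathrm E\log\text{D-eff}(\mu^{(k)})\le\tfrac12s^2\big(2+1.6\cdot32e^{-2}\big)<18\cdot4^{-k}.$$

**Proof of c).** The entries $W_{jj}=\sum_ia_i\psi_{ij}^2$ are independent. By (3), $W_{jj}$ has the distribution of $m_j^2a_1$. Lemma 4 shows that the efficiency is distributed as $\rho(|Z_1|^s,\dots,|Z_p|^s)$. By Jensen's inequality, its expected logarithm is at least $\mathrm E\log|Z|^s-\log\mathrm E|Z|^s=\log\kappa_k$. ∎

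### A.9 Proof of Proposition 3

Call $-\log\text{vol-eff}\ge0$ the *loss*.

**Step 1: random datasets.** Fix an integer $q\ge2$ and put

$$\eta=1/q,\qquad M=2q^3q!,\qquad p=qM.$$

By discretising the uniform measure on a sphere, choose $g_1,\dots,g_K\in\mathbb R^q$, in opposite pairs, such that

$$\|x\|\le\sum_l|g_l^{\mathsf T}x|\le e^\eta\|x\|\quad\text{for all }x\in\mathbb R^q.$$

Let $N\ge N_0=pK$.

For $1\le d\le q$, a *$d$-block* occupies $d$ consecutive coordinates. It consists of $K$ elements whose gradients are $Pg_1,\dots,Pg_K$ in those coordinates and zero elsewhere. Here $P$ is formed by the first $d$ rows of a uniformly random $q\times q$ orthogonal matrix.

Given a division of the coordinates into blocks, draw the matrices $P$ independently. Assign the gradients to elements uniformly at random without replacement, and give the unused elements zero gradient. We use the following divisions.

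- In $\Psi_1$, all blocks are 1-blocks.
- In $\Psi_d$, for $2\le d\le q$, skip a number of coordinates chosen uniformly from $\{0,\dots,M-1\}$ and then place $(p-M)/d$ consecutive $d$-blocks. All other coordinates are 1-blocks.
- In $\Psi_*$, a fair coin selects the first or second half of the coordinates. That half consists of 1-blocks, and the other half of $q$-blocks.

**Step 2: estimates for one block.** Fix $\nu$ and a positive definite matrix $\Delta$. Let $W=V(\nu)=CC^{\mathsf T}$ be the Cholesky factorisation, and consider the criterion

$$B=C^{-\mathsf T}\Delta C^{-1}.\tag{8}$$

In Steps 2 and 3, expectations are over the dataset. The loss is scale invariant, so assume $\det\Delta=1$. Put $t_j=(\log\Delta)_{jj}$ and $\bar t=\operatorname{avg}|t_j|$. Then $\sum_jt_j=0$, and

$$J(B)=2\log(F(B)/p)+p^{-1}\log\det W.$$

Both $W$ and $C$ are block diagonal. For a block $\beta$ of dimension $d=d_\beta$, let $W_\beta$ and $F_\beta$ be its parts of $W$ and $F$. Put $x_d=d^{-1}\mathrm E\log\det W_\beta$ and $x_0=0$. These numbers are finite, and do not depend on the division or on the position of the block.

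Let $v$ be uniform on the unit sphere of the block's coordinates, and put $c_d=1/\mathrm E|v_1|$. Then $c_1=1$, $c_d\le\sqrt{\pi d/2}$, and $\|y\|=c_d\mathrm E_v|y^{\mathsf T}v|$ for $y\in\mathbb R^d$. By the choice of the $g_l$, every positive definite $Q$ satisfies

$$c_d\,\mathrm E_v\|v\|_Q\le F_\beta(Q)\le e^\eta c_d\,\mathrm E_v\|v\|_Q.\tag{9}$$

Evaluating $J$ at the matrix that equals $(d/c_d)^2I$ on each $d$-block gives

$$\min J\le2\eta+2\sum_\beta\frac{d_\beta}p\log\frac{c_{d_\beta}}{d_\beta}.\tag{10}$$

By Cramer's rule, $v^{\mathsf T}W_\beta^{-1}v\cdot\det W_\beta$ is the determinant of the compression of $W_\beta$ to $v^\perp$. This determinant is distributed as that of a $(d-1)$-block. So (9) and Jensen's inequality give

$$2\,\mathrm E\log F_\beta(W^{-1})\ge2\log c_d+(d-1)x_{d-1}-dx_d.$$

To include $\Delta$, put $y_i=C^{-1}\psi_i$, so that $F_\beta(B)=\sum_{i\in\beta}\|y_i\|_\Delta$. For a unit vector $u$ we have $2\log\|u\|_\Delta\ge u^{\mathsf T}(\log\Delta)u$. Jensen's inequality with weights proportional to $\|y_i\|$ then gives

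$$2\log F_\beta(B)\ge2\log F_\beta(W^{-1})+\operatorname{tr}(\Pi_\beta\log\Delta),\qquad \Pi_\beta=\frac{\sum_{i\in\beta}y_iy_i^{\mathsf T}/\|y_i\|}{\sum_{i\in\beta}\|y_i\|}.$$

Changing the sign of a row of $P$ preserves its distribution and changes the sign of the same coordinate of every $y_i$ in the block. Thus $\mathrm E\Pi_\beta$ is diagonal. Its entries $\pi_1,\dots,\pi_d$ on the block are non-negative, sum to one, and depend only on $d$ and $\nu$. For a block on coordinates $o+1,\dots,o+d$, we conclude that

$$2\,\mathrm E\log F_\beta(B)\ge2\log c_d+(d-1)x_{d-1}-dx_d+\sum_{r=1}^d\pi_rt_{o+r}.\tag{11}$$

For a 1-block on coordinate $j$, the right-hand side is $t_j-x_1$.

**Step 3: the telescoping sum.** Let $\mathcal L_1$, $\mathcal L_d$ and $\mathcal L_*$ be the expected losses of (8) on $\Psi_1$, $\Psi_d$ and $\Psi_*$.

For $\Psi_1$, apply Jensen's inequality to $\log\sum_\beta F_\beta$ with weights proportional to $e^{t_j/2}$. By (10) and (11), $\mathcal L_1\ge2\log\operatorname{avg}e^{t_j/2}-2\eta$. Since $\sum_jt_j=0$,

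$$\bar t/4=\operatorname{avg}\max(t_j/2,0)\le\log\big(1+\operatorname{avg}e^{t_j/2}\big)\le\log\big(2\operatorname{avg}e^{t_j/2}\big).$$

Therefore

$$2\mathcal L_1\ge\bar t-\log16-4\eta.\tag{12}$$

For $\Psi_*$, keep only the 1-blocks in $F$. Each coordinate is a 1-block with probability $1/2$, so (11) and concavity give $2\,\mathrm E\log(F(B)/p)\ge-\log4-x_1$. Moreover $p^{-1}\mathrm E\log\det W=(x_1+x_q)/2$, and (10) gives $\min J\le2\eta+\frac12\log(\pi/(2q))$. Hence

$$2\mathcal L_*\ge\log\frac q{8\pi}-(x_1-x_q)-4\eta.\tag{13}$$

For $\Psi_d$, use $\log(F/p)\ge\sum_\beta(d_\beta/p)\log(F_\beta/d_\beta)$. Let $f(o)$ be the probability that a $d$-block starts at coordinate $o+1$. Combining (10) and (11), and subtracting $\operatorname{avg}t_j=0$, gives

$$\mathcal L_d\ge\Big(1-\frac1q\Big)(d-1)(x_{d-1}-x_d)+\frac1p\sum_jt_j\sum_{r=1}^d(d\pi_r-1)f(j-r)-2\eta.$$

The uniform shift ensures that $|f(o+1)-f(o)|\le1/M$ for every integer $o$. The numbers $d\pi_r-1$ sum to zero, and their absolute values sum to at most $2d$. The inner sum is therefore at most $2d^2/M$ in absolute value, and

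$$\mathcal L_d\ge\Big(1-\frac1q\Big)(d-1)(x_{d-1}-x_d)-\frac{2q^2}M\,\bar t-2\eta.\tag{14}$$

Put $\sigma_d=q/((q-1)(d-1))$ and $\sigma=4+\sum_{d=2}^q\sigma_d$. Then $\sum_d\sigma_d\le q$ and $\sigma=\log q+O(1)$. Add (12), (13) and $\sigma_d$ times (14) for each $d$. The terms $x_d$ cancel, and the coefficient of $\bar t$ is non-negative because $M\ge2q^3$. This leaves

$$\frac1\sigma\Big(2\mathcal L_1+2\mathcal L_*+\sum_{d=2}^q\sigma_d\mathcal L_d\Big)\ge\frac{\log(q/(128\pi))}\sigma-\frac2q.$$

Choose $q$ so large that the right-hand side is at least $1-\varepsilon/2$. Let $\Psi$ be the mixture of $\Psi_1$, $\Psi_*$ and the $\Psi_d$ with probabilities $2/\sigma$, $2/\sigma$ and $\sigma_d/\sigma$. For every fixed $\nu$ and $\Delta$, the criterion (8) has expected loss at least $1-\varepsilon/2$ on $\Psi$.

**Step 4: arbitrary rules.** We first truncate the loss. Since $\sum_ia_i\|y_i\|_\Delta^2=\operatorname{tr}\Delta$, the ratio $F(B)^2/\operatorname{tr}\Delta$ lies between $1/\max_ia_i$ and $N/\min_ia_i$. Put $R=\log(N\max_ia_i/\min_ia_i)$. By Lemma 1, on every dataset the loss of (8) is within $R$ of

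$$\log\frac{\operatorname{tr}\Delta}{p\det(\Delta)^{1/p}}.$$

For fixed $\nu$ and $\Delta$, the loss is thus either at most $2R+1$ on all datasets or at least $1$ on all datasets. In both cases, the conclusion of Step 3 holds for the loss truncated at $2R+1$.

The group of lower triangular matrices with positive diagonal is solvable, and hence amenable. It therefore carries random elements $A_1,A_2,\dots$ such that, for every fixed element $C$, the total variation distance between the laws of $A_mC$ and $A_m$ tends to zero (Reiter's condition; see Bondar and Milnes, 1981).

Give an arbitrary rule the dataset $A_m\Psi$, with $A_m$, $\Psi$ and $\omega$ independent, and condition on $\omega$. The rule observes $(A_mC)(A_mC)^{\mathsf T}$ and returns some $B'$. Its loss equals that of (8) on $\Psi$, with

$$\Delta=(A_mC)^{\mathsf T}B'(A_mC).$$

This matrix is a function of $A_mC$ alone. Evaluating that function at $A_m$ instead changes the expected truncated loss by $o(1)$ as $m\to\infty$, by dominated convergence. After this replacement, $\Delta$ is independent of $\Psi$, and Step 3 applies.

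Hence, for every $\omega$, the conditional expected loss has lower limit at least $1-\varepsilon/2$. By Fatou's lemma, the same holds after averaging over $\omega$. For large $m$, some realisation of $A_m\Psi$ therefore gives the rule expected loss at least $1-\varepsilon$. ∎

### A.10 Proof of Proposition 4

**Step 1: a random stratified dataset.** Fix $p$, $\delta\in(0,1/4)$ and $\tau$ with $e^\tau\ge2/\delta$. Independently for $j=1,\dots,p$, and independently of $\omega$, draw:

- $\lambda_j$, with $\log\lambda_j$ uniform on $[\tau,2\tau]$;
- a Poisson number $K_j$, with mean $\lambda_j$, of independent uniform indices $i(j,l)\in\{1,\dots,N\}$;
- an independent scale $D_j$, with $\log D_j$ uniform on $[0,\alpha]$, where $\alpha$ is chosen below.

Let $G$ be the event that all the indices are distinct and that $|K_j/\lambda_j-1|\le\delta$ for all $j$. By Chebyshev's inequality and a union bound,

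$$\mathrm P(G^c)\le pe^{-\tau}\delta^{-2}+(2pe^{2\tau})^2/N.\tag{15}$$

On $G$, obtain $z_{j1},\dots,z_{jK_j}$ by centring an alternating sequence of signs. These numbers sum to zero and have absolute values in $[1-\delta,1+\delta]$. Give element $i(j,l)$ the gradient $\sqrt{D_j}\,z_{jl}e_j$, and all other elements zero gradient. Outside $G$, use any fixed stratified dataset.

**Step 2: the observed matrix is uninformative.** Put $S_j=\sum_la_{i(j,l)}$. On $G$, we have $V(\nu)=\operatorname{diag}(D_jS_j')$, where $S_j'=\sum_lz_{jl}^2a_{i(j,l)}$. The numbers $h_j=B_{jj}V(\nu)_{jj}$ are functions of $\omega$ and the vector $DS'$. By Lemma 4, the efficiency on $G$ is $\rho(y^s)$, with

$$y_j=\sqrt{h_j(\omega,DS')/S_j'}\ \sum_l|z_{jl}|.$$

Given all variables other than $D$, the laws of $DS'$ and $D$ are at total variation distance at most $\min\{1,\sum_j|\log S_j'|/\alpha\}$. By dominated convergence, we can choose $\alpha$ so that replacing $h_j(\omega,DS')$ by $h_j(\omega,D)$ changes the expected efficiency by at most $\delta$.

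Make this replacement, and put $Y_j=\lambda_j\sqrt{h_j/S_j}$. On $G$ we have $y_j=(1+O(\delta))Y_j$, with an absolute implied constant. Set $\rho=0$ at vectors with an infinite entry. Then

$$\mathrm E\,\text{D-eff}(\mu^{(k)})\le\mathrm E\rho(Y^s)+\mathrm P(G^c)+O(\delta).\tag{16}$$

**Step 3: removing the weights.** Condition on $\omega$ and $D$, so that the $a_i$ and $h_j$ are constants. The function

$$\varphi(x)=N^{-1}\sum_{i=1}^N(1-e^{-xa_i})$$

is an increasing bijection from $(0,\infty)$ to $(0,1)$. Set $\varphi^{-1}(u)=\infty$ for $u\ge1$.

Let $\xi_1,\dots,\xi_p$ be new independent standard exponential variables. Since $S_j$ is compound Poisson given $\lambda_j$,

$$\mathrm P(\xi_j/S_j>x\mid\lambda_j)=\mathrm E[e^{-xS_j}\mid\lambda_j]=e^{-\lambda_j\varphi(x)}.$$

Given $\lambda_j$, the ratio $\xi_j/S_j$ thus has the law of $\varphi^{-1}(\xi_j/\lambda_j)$. By independence over $j$, the vector $Y\xi^{1/2}$ has the law of

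$$\big(\xi_j\,g_j(\xi_j/\lambda_j)\big)_{j=1}^p,\qquad g_j(u)=\sqrt{h_j\varphi^{-1}(u)}\big/u.$$

Given $\xi$, the laws of $(\xi_j/\lambda_j)_j$ and $(1/\lambda_j)_j$ are at total variation distance at most $\sum_j|\log\xi_j|/\tau$. The mean of this bound is at most $2p/\tau$. After replacing $\xi_j/\lambda_j$ by $1/\lambda_j$, the factors $g_j$ are independent of $\xi$. The two inequalities of Lemma 6 now give

$$\kappa(\xi_1^{s/2})\,\mathrm E\rho(Y^s)\le\mathrm E\rho(Y^s\xi^{s/2})\le\mathrm E\rho(\xi^s)+2p/\tau.\tag{17}$$

This bound does not depend on $\omega$ or $D$, so it also holds unconditionally.

By (3), $|Z|\sqrt{2\xi_1}$ is standard exponential when $Z$ is independent of $\xi_1$. The functional $\kappa$ is scale invariant and multiplicative over independent factors. Hence

$$\kappa(\xi_1^s)/\kappa(\xi_1^{s/2})=\kappa_k.$$

Choose $\delta$ small, and then $p$, $\tau$ and $N$ large, in that order. None of these choices depends on the rule. By (15)–(17) and the limit in Lemma 6, the expected efficiency on the random dataset is at most $\kappa_k+\varepsilon$. The same bound therefore holds for at least one of its realisations. ∎
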